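# Doubly Logarithmic Bounds on the Price of Demand Uncertainty in Thermal Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the expected cost of an optimal multistage unit commitment policy with the expected cost under perfect foresight. Thermal units, initially off, serve a single uncertain demand over $T$ periods, without failures, ramping limits or storage. Minimum off-times are allowed if the demand is known that far ahead and if they are at most a constant multiple of the units' break-even times.

For quadratic costs with nonnegative coefficients, the ratio of the two costs is $O((\log\log T)^2)$, whatever the number of units, their sizes, their costs and the scenario tree. If each unit's full-load cost is within a constant factor of its minimum-load cost, the ratio is $O(\log\log T)$, and this order is attained. The same factors hold as randomized competitive ratios on any finite set of demand sequences.

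## 1 Unit Commitment with Uncertain Demand

The operator of a power system must start generating units without knowing how long they will be needed. Stochastic programming finds the best way of doing so for a given model of the demand. A more basic question is how much the missing information can cost. Can a large and diverse fleet make even the best policy far more expensive than scheduling with perfect foresight?

There are $n$ units and $T$ periods. When unit $i$ is on, it produces between $g_i$ and $G_i>0$ at a continuous nondecreasing cost $f_i$. We write $F_i=f_i(g_i)$ and assume $F_i>0$. Each start costs $S_i\ge0$. For demands $0\le d_t\le\sum_iG_i$, the problem is

$$
\begin{aligned}
\min\quad&\sum_{i=1}^n\sum_{t=1}^T\Big(u^i_tf_i(x^i_t)+S_i(u^i_t-u^i_{t-1})^+\Big)\\
\text{subject to}\quad&\sum_{i=1}^n x^i_t\ge d_t,\qquad g_iu^i_t\le x^i_t\le G_iu^i_t,\qquad u^i_t\in\{0,1\},
\end{aligned}\tag{1}
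$$

together with a minimum on-time $L_i\ge1$ and a minimum off-time $l_i\ge1$ for each unit. All units are initially off and free to start. A unit started late pays $F_i$ for each period of its minimum on-time that falls after $T$.

The demand sequence is one of finitely many scenarios with positive probabilities. The decisions of a policy in period $t$ may depend on $d_1,\dots,d_{t+w}$, where $w=\max_il_i-1$. When every $l_i=1$, these are the usual scenario bundle constraints. Section 9.1 shows that the notice $w$ cannot simply be dropped. Let $RP$ be the least expected cost of a policy. Let $WS\le RP$ be the wait-and-see cost, that is, the expected optimal value of (1).

Our bounds use the following quantities:

- The cost of a shortest run of unit $i$ is $p_i=S_i+L_iF_i$, and its *break-even time* is $h_i=p_i/F_i$.
- $\tau_i$ is the least power of two that is at least $\min\{h_i,T\}$.
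- $H=\max_i\tau_i$, and $D$ is the number of distinct values of $\tau_i$. Thus $H<2T$ and $D\le\log_2(2H)$.
- $\kappa=\max_i(l_i-1)/h_i$. This is less than one if $l_i\le L_i$ for every unit.

Takriti, Birge, and Long [14] formulated the multistage problem and solved it by the progressive hedging method of Rockafellar and Wets [13]. To bound the duality gap of the bundle constraints, they solve the scenarios separately and force the units on before each branching time. Their argument compares $RP$ with $WS$. The resulting additive bound grows with the number of branching times and with the size of the fleet, and it does not control the ratio $RP/WS$.

Bounds on the ratio follow from competitive analysis. Constant factors are known for identical units [10, 11]. Albers and Quedenfeld [3] treat $m$ types of units with convex costs and no minimum on- or off-times, and obtain the factor $2m+1$. For constant running costs and equal capacities, they prove that $2m$ is the best deterministic factor and give a randomized factor of $1.58m$ [2]. General methods for online covering [4, 9] lose a factor logarithmic in the number of variables in a constraint, which here is the number of units.

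Meyerson [12] shows that the randomized competitive ratio of buying permits of $D$ different durations has order $\log D$; see also Anthony and Gupta [5]. His problem is essentially the case of (1) in which the demand is zero or one and any unit can meet it.

In this paper, we show that the composition of the fleet can be removed from the bound. Throughout, $c$ denotes an absolute constant whose value may change. In the model above:

1. If each $f_i$ is quadratic with nonnegative coefficients, then $RP\le c(1+\kappa)(\log_2\log_2 4H)^2\,WS$ (Theorem 6.3).
2. If $f_i(G_i)\le\rho F_i$ for every $i$, then $RP\le c\rho(1+\kappa)\log_2(2D)\,WS$ (Theorem 5.2).
3. There are instances with $\rho=1$ and $\kappa=0$ in which $RP/WS$ has order $\log D$ and $\log\log T$ (Theorem 8.1).

The upper bounds do not depend on the number of units, scenarios or branching times. They can also be achieved without scenario probabilities (Section 7). As in [14], we start from separately computed scenario schedules. We put them into a standard form, average them over the bundles, and round the averages.

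## 2 Lease Formulation

We first replace start-up costs and minimum times by leases, following the interval model of [12]. Divide the horizon into consecutive *windows* of $\tau_i$ periods, the last possibly shorter. A lease of unit $i$ can be bought for $p_i$ in any period, and makes the unit available until the current window ends. An available unit can produce any $x\in[0,G_i]$ at a cost $v_i(x)$. A lease policy must meet $d_t$ in each period, using only $d_1,\dots,d_t$.

We use two choices of $v_i$:

- If $f_i(G_i)\le\rho F_i$ for all $i$, take $v_i=0$.
- If the costs are quadratic with nonnegative coefficients, take $v_i(x)=f_i(x)-f_i(0)=\mu_ix+\nu_ix^2$, and put $\rho=1$ in this section.

In both cases $v_i\le f_i$ on $[g_i,G_i]$, and $f_i(\max\{x,g_i\})\le\rho F_i+v_i(x)$ on $[0,G_i]$.

**Proposition 2.1** *A feasible schedule for a scenario gives a lease plan of at most four times its cost. A lease policy gives a unit commitment policy whose cost in each scenario is at most $\rho(3+\kappa)$ times as large.*

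**Proof** Given a schedule, lease every window that meets a run of the unit. A run of $r\ge L_i$ periods costs at least $S_i+rF_i\ge p_i$. If $h_i>T$, there is only one window. Otherwise the run meets at most $2+r/\tau_i$ windows, and $p_i/\tau_i\le F_i$. Its leases therefore cost at most $3(S_i+rF_i)$. The production cost does not increase, which proves the first statement.

Given a lease policy, keep a unit on for $\max\{\tau_i,L_i\}\le2h_i$ periods after each purchase. Keep it on also through every gap of fewer than $l_i$ periods between two runs. The notice $w$ allows such a gap to be recognized when it begins. Both minimum times now hold. Each lease accounts for at most one start and $(2+\kappa)h_i$ periods of operation. Apart from $v_i$, these cost at most $S_i+\rho(2+\kappa)p_i\le\rho(3+\kappa)p_i$. ∎

## 3 Standard Packages of Units

Different scenario schedules may use entirely different units. The next result replaces all subsets of a class of units by a single nested family. We write $p(A)=\sum_{i\in A}p_i$.

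**Proposition 3.1** *Suppose each unit of a class has a capacity $\bar G_i>0$ and production cost $p_i\varphi(x/\bar G_i)$, where $\varphi\ge0$ is a common convex function with $\varphi(0)=0$. There are nested sets $V_b$, $b\in\mathbb Z$, such that:*

*(a) $p(V_b\setminus V_{b-1})\le2^{b+1}$;*

*(b) if $p(A)\le2^b$, then $V_b$ can match or exceed any total output of $A$ at no greater production cost.*

**Proof** List the units with $p_i\le2^b$ in decreasing order of $\bar G_i/p_i$. Let $U_b$ be the shortest initial segment of price at least $2^b$, or the whole list if there is none. Then $p(U_b)\le2^{b+1}$. Put $V_b=\bigcup_{b'\le b}U_{b'}$. This gives (a).

For (b), we may assume $A\not\subseteq U_b$. Then $p(U_b)\ge p(A)$, so $m=p(U_b\setminus A)\ge p(A\setminus U_b)$. Let $z_i\bar G_i$ be the output of $i\in A$. Keep the outputs on $A\cap U_b$, and run all units of $U_b\setminus A$ at the load factor

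$$z=\frac1m\sum_{i\in A\setminus U_b}p_iz_i\le1 .$$

Every unit in $U_b\setminus A$ has at least the ratio $\bar G_i/p_i$ of every unit in $A\setminus U_b$, so the total output does not fall. By convexity and $\varphi(0)=0$, we have $m\varphi(z)\le\sum_{i\in A\setminus U_b}p_i\varphi(z_i)$. ∎

All units in a class will have the same $\tau_i$. An *item* $a$ is a nonempty package $V_b\setminus V_{b-1}$ together with one of its windows. We assign it the price $p_a=2^{b+1}$ and call it *live* during that window. Items that are live at the same time contain disjoint sets of units.

If a lease plan spends $m>0$ on a class in a window, we can replace those leases by the items with $b\le\lceil\log_2m\rceil$. Their total price is at most $8m$.

## 4 Bundle Averages

Let $Z$ be a set of items that depends on the scenario, and put

$$q_a(t)=\Pr(a\in Z\mid d_1,\dots,d_t).$$

This is the bundle average that progressive hedging uses as its target. Let $\bar q_a(t)=\max_{t'\le t}q_a(t')$. For an integer $N\ge2$, define the *weight*

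$$
y_a(t)=\begin{cases}0&\text{if }\bar q_a(t)<1/N,\\ \lceil N\bar q_a(t)\rceil/N&\text{otherwise.}\end{cases}\tag{2}
$$

Weights are nondecreasing multiples of $1/N$, and $y_a(t)$ is known in period $t$.

**Proposition 4.1** $\;\mathbb E\,y_a(T)\le2(1+\ln N)\Pr(a\in Z)$.

**Proof** Write $q=\Pr(a\in Z)$ and $\bar q=\bar q_a(T)$. The sequence $q_a(t)$ is a nonnegative martingale, so Doob's maximal inequality gives $\Pr(\bar q\ge z)\le q/z$. Hence

$$\mathbb E\big[\bar q\,\mathbf 1\{\bar q\ge1/N\}\big]=\frac1N\Pr(\bar q\ge1/N)+\int_{1/N}^1\Pr(\bar q\ge z)\,dz\le q(1+\ln N).$$

Rounding up in (2) at most doubles this value. ∎

The standard packages will allow $N$ to be polylogarithmic in $H$. This is the source of the double logarithm.

## 5 Units with a Bounded Cost Ratio

Here $v_i=0$, so only capacity matters. Let $G_a$ be the total capacity of item $a$. The rounding below follows the methods developed for generalized caching by Bansal, Buchbinder, and Naor [6] and by Adamaszek, Czumaj, Englert, and Räcke [1]. It uses size and price classes, local rebalancing, and the knapsack cover inequalities of [7].

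**Proposition 5.1** *Fix a demand sequence and nondecreasing weights that are multiples of $1/N$. Suppose that for each $t$ there is a random set $Z_t$ of live items that always has capacity at least $d_t$ and satisfies $\Pr(a\in Z_t)\le2y_a(t)$. Then there are $N$ purchasing rules, using only current and past weights, each of which meets every demand. Their average cost is at most $c\sum_ap_ay_a(T)$.*

**Proof** Every rule buys a live item once its weight reaches $1/16$. This costs at most $16\sum_ap_ay_a(T)$.

Call a live item *open* if $0<y_a(t)<1/16$, and give it $k_a=16Ny_a(t)<N$ tokens. Other items have no tokens. We create and destroy tokens one at a time, so item $a$ causes at most $32Ny_a(T)$ such *events*. Its tokens have *rank* $r$ if $8^{r-1}<p_a\le8^r$.

We maintain two separate assignments of tokens to rules. A rule buys an item whenever it receives one of its tokens in either assignment.

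*First assignment.* Treat each size class $2^k\le G_a<2^{k+1}$ separately. Let $\ell_r(j)$ be the number of its tokens of rank at least $r$ held by rule $j$. We require that no rule hold two tokens of one item. We also require each vector $\ell_r$ to be *balanced*, meaning that its entries differ by at most one.

Consider an event of rank $r_0$. A new token goes to any rule holding no token of that item, and a destroyed token is removed. We then repair the ranks $r=r_0,r_0-1,\dots$ in order.

If $\ell_r$ is unbalanced, take rules $j$ and $j'$ with its largest and smallest entries. Since $\ell_{r+1}$ is balanced, $j$ holds more tokens of rank exactly $r$ than $j'$. One of them belongs to an item that $j'$ does not hold. Move it to $j'$, and repeat.

Let $m_r$ be the number of moves at rank $r$, and let $e$ be the integer part of the mean of $\ell_r$. Each move lowers $\sum_j\operatorname{dist}(\ell_r(j),[e,e+1])$ by at least one. Before these moves, $\ell_r$ is within $\ell^1$-distance $1+2\sum_{r'>r}m_{r'}$ of its old value. That old value is within distance one of a balanced vector with the new sum. Therefore

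$$m_r\le2+2\sum_{r'>r}m_{r'},\qquad\text{and so}\qquad m_r\le2\cdot3^{r_0-r}.$$

*Second assignment.* Order all tokens by the capacity of their items, breaking ties in a fixed way. Give each rule a dummy token of infinite rank that is smaller than every real token. Let $W_r$ be the $N$ largest tokens of rank at least $r$. A token of rank $r$ is assigned only if it lies in $W_r$. We require that the tokens of each $W_r$ be held by distinct rules.

An event of rank $r_0$ changes $W_r$ by at most one exchange, and only if $r\le r_0$. Again we repair the ranks in decreasing order. The tokens of higher rank in $W_r$ belong to $W_{r+1}$, so they are already held by distinct rules. A token of rank $r$ that remains in $W_r$ stays in place unless its rule now holds one of these higher tokens. The other tokens of rank $r$ in $W_r$ go to the rules that hold no token of $W_r$.

Each placement is caused either by the one token new to $W_r$ or by a token of higher rank placed during this event. The number of placements therefore satisfies $m'_r\le1+\sum_{r'>r}m'_{r'}$, which gives $m'_r\le2^{r_0-r}$.

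*Cost.* An event of item $a$ costs all the rules together at most

$$8^{r_0}\Big(1+\sum_{k\ge0}(2\cdot3^k+2^k)8^{-k}\Big)\le c\,p_a .$$

Summing over the events and dividing by $N$ gives the stated bound.

*Feasibility.* Let $R$ be $d_t$ minus the capacity of the live items with weight at least $1/16$, and suppose $R>0$. The open items of $Z_t$ always satisfy $\sum\min\{G_a,R\}\ge R$. Taking expectations gives

$$\sum_{a\text{ open}}\min\{G_a,R\}\,\frac{k_a}N\ge8R .$$

There are two cases.

- The open items with $G_a\ge R$ have at least $N$ tokens. Then the second assignment gives one of these items to every rule.
- They have fewer than $N$ tokens. Then the open items with $G_a<R$ satisfy $\sum G_ak_a/N\ge7R$. If size class $k$ has $n_k$ tokens, the first assignment gives every rule at least $n_k/N-1$ of its items. Every rule thus has open items of total capacity at least
$$\sum_{2^k<R}2^k\Big(\frac{n_k}N-1\Big)\ge\frac{7R}2-2R\ge R.\qquad∎$$

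**Theorem 5.2** *In the model of Section 1, if $f_i(G_i)\le\rho F_i$ for every unit, then*

$$RP\le c\,\rho\,(1+\kappa)\log_2(2D)\;WS .$$

**Proof** Form $D$ classes according to $\tau_i$. Convert each optimal scenario schedule into a lease plan, and apply Proposition 3.1 with $\varphi=0$ and $\bar G_i=G_i$. We obtain a set of items $Z$ that meets all demands of its scenario and has expected price at most $32\,WS$. Define the weights by (2) with $N=2D$.

Condition on $d_1,\dots,d_t$. Within each class and window, $Z$ is an initial segment of the items. Thus $Z$ contains a live item of weight zero from a given class only if it contains the first such item. This has probability less than $1/N$. With probability at least $1/2$, therefore, $Z$ contains no live item of weight zero.

Let $Z_t$ be the live part of $Z$, conditioned also on this event. It has capacity at least $d_t$, and $\Pr(a\in Z_t)\le2y_a(t)$.

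By Propositions 5.1 and 4.1, one of the $N$ rules has expected cost at most $c(1+\ln2D)WS$. Proposition 2.1 turns it into a unit commitment policy. ∎

## 6 Quadratic Cost Functions

We now allow arbitrary $\mu_i,\nu_i\ge0$, with no bound on $f_i(G_i)/F_i$. Divide the horizon into blocks of $H$ periods. Every window lies within one block, so the lease problem separates by blocks. We fix a block throughout this section.

### 6.1 Reducing the Number of Items

**Proposition 6.1** *For every $B>0$, there are a set of base leases of total price at most $6B$ and a family of items with the following properties.*

*(a) At most $M\le c\log_2^4(2H)$ items are live in any period, and their units are disjoint from those of the base.*

*(b) Every lease plan for the block of total cost at most $B$ can be replaced by the base and a set $Z$ of items. The price of $Z$ is at most $8B$, and the production cost is at most $4B$.*

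**Proof** Put $\bar G_i=\max\{x\le G_i:v_i(x)\le Hp_i\}$. We first arrange that units outside a small set never produce more than $\bar G_i$.

Call unit $i$ *steep* if $\bar G_i<G_i$ and $Hp_i\le B$. A steep unit has $v_i(\bar G_i)=Hp_i$. List the steep units in increasing order of $v_i'(\bar G_i)$. Let $O$ be the shortest initial segment with $Hp(O)>B$, or the whole list if there is none. Then $Hp(O)\le2B$. Put all leases of $O$ into the base, at a price of at most $2B$.

Consider one period of a plan that costs at most $B$. Suppose some $j\notin O$ produces $x_j>\bar G_j$. Then $Hp_j<v_j(x_j)\le B$, so $j$ is steep. Hence $O$ is not the whole list, and $\sum_{i\in O}v_i(\bar G_i)>B$. It follows that some $i\in O$ produces less than $\bar G_i$.

Shift output from $j$ to $i$ until one of them reaches its value $\bar G$. The cost does not increase, because $v_j'(\bar G_j)\ge v_i'(\bar G_i)$ and both costs are convex. After finitely many shifts, $x_j\le\bar G_j$ for all $j\notin O$.

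For $i\notin O$, define $\beta_i$ and $\gamma_i$ as the least powers of two satisfying

$$\beta_i\ge\max\{\mu_i\bar G_i/p_i,\ 1/H\},\qquad\gamma_i\ge\max\{\nu_i\bar G_i^2/p_i,\ 1/H\}.$$

Both lie in $[1/H,H]$. The function $\bar v_i(x)=p_i\big(\beta_i\,x/\bar G_i+\gamma_i(x/\bar G_i)^2\big)$ satisfies

$$v_i\le\bar v_i\le2v_i+2p_i/H\quad\text{on }[0,\bar G_i].$$

Each lease lasts at most $H$ periods. Replacing $v_i$ by $\bar v_i$ outside $O$ therefore leaves the production cost of the plan at most $4B$.

Group the units outside $O$ by the triple $(\tau_i,\beta_i,\gamma_i)$. There are at most $K=(2\log_2H+1)^3$ classes, and Proposition 3.1 applies to each with the costs $\bar v_i$. Let $b_0$ be the largest integer with $2^{b_0}\le B/(HK)$. Add $V_{b_0}$ to the base for every class and window, at a total price of at most $4B$.

Keep as items the packages with $b_0<b\le\lceil\log_2B\rceil$. At most $K(\log_2(HK)+2)$ of them are live at once, which proves (a). The replacement described after Proposition 3.1, together with $v_i\le\bar v_i$, proves (b). ∎

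### 6.2 Rounding the Weights

Capacity alone no longer determines whether a set of items is adequate. We use independent rounding, as in online set cover [4], and repair its failures with the cheaper items. Counting failures period by period would lose a factor $\log H$. Instead, we count the distinct states of the more expensive items.

**Proposition 6.2** *Fix a demand sequence, a base, and a family of items of which at most $M\ge2$ are live at once. Let the weights be nondecreasing multiples of $1/N$, where $N=4M$. Suppose each period $t$ comes with a number $Q_t>0$ from a fixed set of at most $M$ values. Suppose also that there is a random set $Z_t$ of live items such that:*

- *$\Pr(a\in Z_t)\le4y_a(t)$;*
- *$Z_t$ and the base can always produce $d_t$ at cost at most $Q_t$.*

*Then a randomized rule, using only current and past data, always meets $d_t$ at production cost at most $3Q_t$. The expected price of its items is at most $c\log M\sum_ap_ay_a(T)$.*

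**Proof** Put $\alpha=32(1+\ln(8M^4))$. Give each item an independent threshold $\xi_a$, uniform on $(0,1)$. Buy a live item once $\alpha y_a(t)\ge\xi_a$. The expected price of these purchases is at most $\alpha\sum_ap_ay_a(T)$. Call a live item *open* if $0<\alpha y_a(t)<1$.

*The remaining demand.* The base and the live items with $\alpha y_a(t)\ge1$ are certainly available. Let $R$ be $d_t$ minus their largest output at cost at most $Q_t$. If $R\le0$, nothing more is needed. Otherwise, the open items of $Z_t$ can always produce exactly $R$ at cost at most $Q_t$.

Let $\psi_a(z)$ be the least cost of producing $z$ with item $a$. This function is convex and vanishes at zero. Let $z_a$ be the largest feasible $z\le R$ with $\psi_a(z)\le2Q_tz/R$.

In a dispatch of $R$ that costs at most $Q_t$, the items whose average cost exceeds $2Q_t/R$ supply at most $R/2$. Hence the open items of $Z_t$ satisfy $\sum z_a\ge R/2$. Taking expectations gives

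$$\sum_{a\text{ open}}y_a(t)z_a\ge R/8.\tag{3}$$

By convexity, any set of items with $\sum z_a\ge R$ can produce $R$ at cost at most $2Q_t$.

*Repair.* Order the items by decreasing price, breaking ties in a fixed way. Let $a^*$ be the first open item at which the partial sum in (3) reaches $R/16$. Let $J$ consist of the open items up to and including $a^*$, and let $J'$ consist of those from $a^*$ onward. Both sets have $\sum y_a(t)z_a\ge R/16$. None of $R$, $J$ and $J'$ depends on the thresholds.

Say that period $t$ *fails* if the items of $J$ with $\xi_a\le\alpha y_a(t)$ cannot produce $R$ at cost at most $2Q_t$. In that case, buy all of $J'$. Open items have weight below $1/16$, so $\sum_{J'}z_a\ge R$. Thus the demand is always met at cost at most $3Q_t$.

*Probability of failure.* The variable

$$X=\sum_{a\in J}\frac{z_a}R\,\mathbf 1\{\xi_a\le\alpha y_a(t)\}$$

is a sum of independent terms in $[0,1]$, and its mean is at least $\alpha/16$. Failure implies $X<1$. Its probability is therefore at most

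$$e\,\mathbb E\,e^{-X}\le e^{1-(1-1/e)\alpha/16}\le e^{1-\alpha/32}=\frac1{8M^4}.$$

Now consider all periods that have the same $J$, the same weights on $J$, and the same $Q_t$. Their failure events are nested, since they differ only in $R$. The probability that *any* of these periods fails is therefore also at most $1/(8M^4)$.

*Price of the repairs.* Regard the weight of an item as zero when the item is not live. Item $a$ then changes weight in at most $2Ny_a(T)$ periods.

For an item $a'$, let $n_{a'}$ count the periods in which $a'$ is open and some item of price at least $p_{a'}$ changes weight. The first period in which $a'$ is open is among them. These periods divide the time during which $a'$ is open into $n_{a'}$ stretches.

If $a'\in J'$, then $J$ is an initial segment of the open items of price at least $p_{a'}$. Within one stretch there are at most $M$ such segments, with fixed weights, and at most $M$ values of $Q_t$. Hence $a'$ is bought in a repair with probability at most $n_{a'}M^2/(8M^4)$.

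Each change of an item $a$ is counted by at most $M$ items $a'$, all of price at most $p_a$. Consequently,

$$\sum_{a'}p_{a'}n_{a'}\le2MN\sum_ap_ay_a(T)=8M^2\sum_ap_ay_a(T).$$

The expected price of all repairs is thus at most $\sum_ap_ay_a(T)$. ∎

### 6.3 Cost Estimation

**Theorem 6.3** *In the model of Section 1, if every $f_i$ is quadratic with nonnegative coefficients, then*

$$RP\le c\,(1+\kappa)\,(\log_2\log_2 4H)^2\;WS .$$

**Proof** Convert each optimal scenario schedule into a lease plan. Let $C$ be the cost of that plan in our block. By Proposition 2.1, it suffices to construct a lease policy for the block with expected cost at most $c(\log_2\log_2 4H)^2\,\mathbb EC$.

Let $B_t$ be the least number, either zero or an integer power of two, such that

$$\Pr(C>B_t\mid d_1,\dots,d_{t'})\le1/4$$

for every period $t'\le t$ of the block. Let $B^*$ be the last value of $B_t$. If $B^*>2z$, the conditional probability of $\{C>z\}$ must exceed $1/4$ in some period. Doob's inequality gives $\Pr(B^*>2z)\le4\Pr(C>z)$, and hence $\mathbb EB^*\le8\,\mathbb EC$.

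While $B_t=0$, some scenario in the current bundle has $C=0$. Then $d_t=0$, and no action is needed.

A *phase* is a maximal interval on which $B_t$ has a constant value $B>0$. Its first period is recognized when it arrives, and we condition on the demands observed up to that period. Apply Proposition 6.1 with this $B$, increasing $M$ if necessary so that $M\ge\log_2H+5$.

For a scenario with $C\le B$, let $Z$ be the resulting set of items and let $\Gamma_t$ be its production cost in period $t$. For other scenarios, put $Z=\emptyset$ and $\Gamma_t=0$. Define the weights by (2) with $N=4M$, starting from the first period of the phase. Let $Q_t$ be the least power of two with

$$Q_t\ge\max\{4\,\mathbb E[\Gamma_t\mid d_1,\dots,d_t],\ B/H\}.$$

Since $Q_t\in[B/H,16B]$, it takes at most $M$ values.

In any period $t$ of the phase, each of the following events has probability at most $1/4$, given $d_1,\dots,d_t$:

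- $C>B$;
- $\Gamma_t>Q_t$;
- $Z$ contains a live item of weight zero.

Condition the live part of $Z$ on none of these events occurring. The resulting set $Z_t$ satisfies the hypotheses of Proposition 6.2.

During the phase, buy the base leases as they become current and follow the rule of that proposition. The base costs at most $6B$. By Proposition 4.1, the items have expected price at most $c(\log M)^2B$. The expected production cost is at most

$$6\sum_t\big(4\,\mathbb E\Gamma_t+B/H\big)\le cB .$$

The values of $B$ in different phases are distinct powers of two, so their sum is at most $2B^*$. The expected cost in the block is therefore at most $c(\log M)^2\,\mathbb EC$, and $\log M\le c\log_2\log_24H$. Finally, some fixed choice of the thresholds does at least as well as their average. ∎

Neither upper bound uses the optimality of the scenario schedules. Starting from any feasible schedules, the constructions give the same factors relative to their expected cost.

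Since $WS$ is the Lagrangian bound at zero multipliers, the theorems also bound the ratio of $RP$ to the dual value of the bundle relaxation. They are thus multiplicative counterparts of the duality gap estimate in [14].

## 7 Scheduling Without Scenario Probabilities

The probabilities in a scenario tree are difficult to estimate. The next result shows that they are not needed to attain our factors. Let $\mathrm{OPT}(d)$ be the optimal value of (1).

**Corollary 7.1** *Assume the hypotheses of Theorem 5.2 or Theorem 6.3, and let $\theta$ be the corresponding factor. For any finite set $\mathcal D$ of demand sequences, there is a randomized policy whose expected cost is at most $\theta\,\mathrm{OPT}(d)$ for every $d\in\mathcal D$.*

**Proof** There are finitely many commitment policies that are feasible for all of $\mathcal D$. Give each one its optimal dispatch. Consider the game in which the operator chooses such a policy and an adversary chooses $d$. The operator pays the policy's cost minus $\theta\,\mathrm{OPT}(d)$.

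Against every distribution with full support, the theorem supplies a policy with nonpositive expected payment. By continuity, the same holds against every distribution. The minimax theorem completes the proof. ∎

For example, $\mathcal D$ may consist of all feasible sequences of integer demands. With $m$ types of units, positive constant running costs and no minimum times, we have $D\le m$. The competitive ratio is then $O(\log 2m)$, compared with $1.58m$ in [2], and the capacities may be unequal. The corollary asserts existence and does not provide a polynomial-time online algorithm.

## 8 Lower Bound Example

The following example makes the operator search for a unit that is both large enough and cheap enough to keep running. It uses the binary search idea familiar from online hitting of intervals [8]. Meyerson [12] obtains a logarithmic lower bound for permits by a different construction.

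**Theorem 8.1** *For every $k\ge1$, there is an instance with $2^k$ units, $2^k$ scenarios and $T=(k+1)2^{2^k}$ periods in which production costs are constant, $L_i=l_i=1$, and*

$$RP\ge\frac k{12}\,WS .$$

**Proof** For $j=0,\dots,2^k-1$, let unit $j$ have capacity $2^{-j}$, start-up cost $1$, and running cost $2^{-j}/(k+1)$.

Let $I_0$ be the set of all indices. For $r=1,\dots,k$, let $I_r$ be the lower or upper half of $I_{r-1}$, chosen by an independent fair coin. Write $I_r=[a_r,b_r]$. For $r=0,\dots,k$, the demand is $2^{-b_r}$ in period

$$t_r=(k+1)2^{a_r}+r .$$

It is zero in all other periods.

With foresight, run the single unit $j\in I_k$ from $t_0$ to $t_k$. It meets every demand and is on for at most $(k+1)2^j$ periods. Hence $WS\le2$.

Now take any policy, and let $V$ be its expected cost. Let $N_r$ be the number of units in $I_r$ that have been started by period $t_r$. Let $\sigma_r$ be the number of starts in $(t_{r-1},t_r]$, where $t_{-1}=0$. Then $N_0\le\sigma_0$. Coin $r$ is independent of the demands through period $t_{r-1}$, so

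$$\mathbb EN_r\le\tfrac12\mathbb EN_{r-1}+\mathbb E\sigma_r .$$

It follows that $\sum_r\mathbb EN_r\le2V$.

Suppose $I_r$ is the upper half and $N_r=0$. The units with indices above $b_r$ have total capacity less than $2^{-b_r}$. Therefore some unit $j<a_r$ is on in period $t_r$. Either it was started in $(t_{r-1},t_r]$, or it ran throughout that interval, whose length is at least $(k+1)2^{a_r-1}$. In both cases, the policy pays at least $1$ during the interval.

The expected number of upper halves is $k/2$. Thus $k/2\le2V+V$, which gives $V\ge k/6$. ∎

In this example, $\log_2\log_2T\le k+1$ and $D\le2^k$. Appending periods of zero demand extends it to intermediate horizons. For fixed $\rho$ and $\kappa$, the worst-case ratio is therefore $\Theta(\log\log T)$.

## 9 Other Factors

Three further examples show why the hypotheses are present.

### 9.1 Minimum Off-Times Without Notice

Take one unit with capacity $1$, running cost $1$, no start-up cost, $L=1$ and $l=2$. Let $d_1=1$. With probability $1-\varepsilon$, all later demands are zero. Otherwise, one uniformly chosen later period has demand $1$.

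Without notice, the unit cannot be shut down before period $T$ while this second demand remains possible. As $\varepsilon\to0$, the ratio $RP/WS$ tends to at least $T-1$.

### 9.2 Generator Failures

Failures are represented in [14] by increases in demand. Our bounds do not extend to actual failures.

Take $2^T$ identical units with capacity $1$, start-up cost $1$ and running cost $1/T$. The demand is always $1$. Before each period, a uniformly chosen half of the working units fails permanently. With foresight, one runs the last survivor at cost $2$.

For a policy, let $N_t\ge1$ count the working units that have been started. The recursion in the proof of Theorem 8.1 gives $T\le\sum_t\mathbb EN_t\le2RP$. Hence $RP/WS\ge T/4$, although $D=\rho=1$.

### 9.3 General Convex Costs

Theorem 6.3 also fails for arbitrary convex piecewise linear costs. Fix $k\ge2$, and put

$$A=4k,\qquad E=Ak,\qquad\lambda=\frac1{kA^{2E}},\qquad T=kA^{2E}.$$

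Identify the levels $e=1,\dots,E$ with the pairs in $\{1,\dots,k\}\times\{1,\dots,A\}$. Let $\delta_0=0$ and $\delta_e=A^e$.

There is one unit for each $j\in\{1,\dots,A\}^k$. It has operating range $[0,\delta_E]$, start-up cost $1$, idle cost $1/T$, and minimum times of one period. It *matches* the levels $(r,j_r)$, $r=1,\dots,k$. Its marginal cost on $(\delta_{e-1},\delta_e]$ is $\lambda A^e$ if it matches $e$, and $k\lambda A^e$ otherwise. These costs are convex.

Choose $j$ uniformly at random. In round $r=1,\dots,k$, the demand is $\delta_e$ for $A^{2(E-e)}$ periods, where $e=(r,j_r)$. After the last round it is zero. Unit $j$ serves each round at a variable cost of at most $1/k$, so $WS\le3$.

Call a round *lucky* if at most $k$ units were started before it and one of them matches its level. Each round is lucky with probability at most $1/4$.

A policy that starts more than $k$ units pays more than $k$. Otherwise, in each unlucky round it either starts a unit or produces at least $\delta_e-k\delta_{e-1}\ge3\delta_e/4$ per period at marginal cost at least $k\lambda A^e$. In both cases the round costs at least $3/4$. Thus $RP\ge9k/16$. Since $\log T=O(k^2\log k)$, the ratio is $\Omega\big(\sqrt{\log T/\log\log T}\,\big)$.

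## 10 Conclusions

In the thermal model of Section 1, with quadratic costs having nonnegative coefficients and with $\kappa$ bounded, demand uncertainty raises the cost by a factor of at most $O((\log\log T)^2)$. This holds for every fleet and every scenario tree. When full-load and minimum-load costs are comparable, the exact worst-case order is $\log\log T$. The policies are built from one schedule per scenario by averaging over bundles and rounding.

We have not determined whether the square is needed for unrestricted quadratic costs. The constants have not been optimized, and pump storage, ramping limits and transmission constraints are outside the results.
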